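# An elementary proof of the convergence rate of the spline estimator in a zero-inflated Poisson single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Lu and Li (2016) gives the rate of convergence and uniform consistency of the spline likelihood estimator in a zero-inflated Poisson (ZIP) single-index model. We prove it without empirical process theory. Rounding the *B*-spline coefficients to a lattice lowers the likelihood very little, and Markov's inequality controls the whole lattice at once. The rate has no logarithmic factor and holds for $n^\nu$ knots with any $0<\nu<1/2$. The printed hypotheses need repair. A sub-Gaussian condition that no ZIP variable satisfies is weakened to a finite mean, and we add an identifiability condition and a conditional bound on the linear covariates. Examples show that neither addition can be omitted. Asymptotic normality and efficiency are then derived under further regularity conditions, for smoothness $r\ge2$ and $1/(2r+2)<\nu<1/(2r)$.

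**Keywords** *B*-spline · Hellinger distance · Rate of convergence · Single-index model · Zero-inflated Poisson regression

## 1 Introduction

Counts with more zeros than a Poisson law can explain are commonly described by the ZIP distribution

$$p(y)=\pi I_{\{y=0\}}+(1-\pi)\frac{e^{-\lambda}\lambda^y}{y!},\qquad y=0,1,2,\ldots \tag{1}$$

Lambert (1992) let $\pi$ and $\lambda$ depend on covariates through linear predictors. Semiparametric versions were studied by Lam et al. (2006) and He et al. (2010). Lu and Li (2016) placed an unknown function of a single index in $\log\lambda$ and estimated it by splines; for related models, see Lu and Loomis (2013) and Wang and Cao (2018). Theorem 1 of Lu and Li, on which their inference results rest, gives the rate of convergence of this estimator.

Two methods are in general use for such rates. The first relies on a concave log-likelihood over a linear space of predictors (Stone 1986; Huang 2001), and the present model has neither feature. The second relies on bracketing entropy (Shen and Wong 1994; van der Vaart and Wellner 1996; Kaji 2026). Lu and Li take this route. They bound bracketing numbers in the Bernstein norm, prove consistency through Donsker classes, and then apply a chaining inequality and a general rate theorem.

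We use instead the device of Barron and Cover (1991), who apply Markov's inequality to a sum of square roots of likelihood ratios. The closest earlier work is Brinda and Klusowski (2018). Building on Zhang (2006), they showed for parametric estimators restricted to a lattice that summing Hellinger affinities avoids the usual logarithmic factor. Comparison of a continuous estimator with a nearby discrete one appears in Barron et al. (2008), and Brinda and Klusowski also mention an extension to continuous models.

Our contribution is to make this device work for the unrestricted spline estimator. Because *B*-splines form a partition of unity, rounding every coefficient by at most $\delta$ moves the spline by at most $\delta$. The score equations remove the first-order effect. The inequality behind the EM algorithm (Dempster et al. 1977) bounds the remaining loss of log-likelihood by a multiple of $\delta^2\sum y_i$. The only tools then needed for the rate are Markov's inequality, the law of large numbers, and three textbook properties of *B*-splines. No separate consistency proof is required.

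Section 2 describes the model and the estimator. Section 3 states the conditions and results and compares them with the original ones. Complete proofs are in the Appendix.

## 2 Model and method

### 2.1 ZIP regression single-index model

Let $\mathbf w=(1,\mathbf x^{\rm T},\mathbf z^{\rm T})^{\rm T}$, with $\mathbf x\in\mathbb R^{p-1}$ and $\mathbf z\in\mathbb R^d$. We observe $n$ independent copies of $(y,\mathbf w)$. Given $\mathbf w$, the count $y$ follows (1) with

$$a=\operatorname{logit}\pi=\mathbf w^{\rm T}\alpha,\qquad \eta=\log\lambda=\mu+\mathbf x^{\rm T}\beta+\psi(\mathbf z^{\rm T}\zeta).$$

Here $\zeta=((1-|\phi|^2)^{1/2},\phi^{\rm T})^{\rm T}$ and $|\cdot|$ is the Euclidean norm. The pair $(\mu,\beta)$ is the vector $\boldsymbol\beta_1$ of Lu and Li. The parameter $\theta=(\phi,\alpha,\beta)$ ranges over a compact set $\Theta$ on which $|\phi|<1$. True values carry the subscript 0, and $E\psi_0(\mathbf z^{\rm T}\zeta_0)=0$.

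### 2.2 Spline estimator

Let the interval $\Im_\zeta$ be the support of $\mathbf z^{\rm T}\zeta$, and let $L_\zeta$ be the increasing affine map of $\Im_\zeta$ onto $[0,1]$. Put $u_\theta=L_\zeta(\mathbf z^{\rm T}\zeta)$, $u_0=u_{\theta_0}$, and $g=\mu+\psi\circ L_\zeta^{-1}$. Write $\ell(y;a,\eta)$ for the logarithm of (1). The log-likelihood of $\tau=(\theta,g)$ is

$$\ell_n(\tau)=\sum_{i=1}^n\ell\big(y_i;\ \mathbf w_i^{\rm T}\alpha,\ \mathbf x_i^{\rm T}\beta+g(u_{\theta,i})\big).$$

Let $b_1,\dots,b_q$ be the *B*-splines of order $l$ on $[0,1]$ with simple interior knots, and let $g_\gamma=\sum_j\gamma_jb_j$. The estimator $(\hat\theta,\hat\gamma)$ maximizes $\ell_n(\theta,g_\gamma)$ over $\Theta\times\mathbb R^q$. With $\hat g=g_{\hat\gamma}$ and $\hat u=u_{\hat\theta}$, empirical centering gives

$$\hat\mu=\frac1n\sum_{i=1}^n\hat g(\hat u_i),\qquad \hat\psi=\hat g\circ L_{\hat\zeta}-\hat\mu .$$

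The asymptotic theory of Lu and Li concerns the case in which $\Im_\zeta$ is one fixed interval. We also allow it to move with $\zeta$, as it does in their Sect. 2.3. They confine $\mu$ to a bounded neighborhood of $\mu_0$. By Theorem 1 below, that restriction is inactive with probability tending to one.

## 3 Asymptotic results

Let $r\ge1$ be an integer. We use the following conditions.

- **(C1)** $q\asymp n^\nu$ for some $0<\nu<1/2$, the ratio of the largest to the smallest knot spacing is bounded, and $l\ge\max(r,2)$.
- **(C2)** $\theta_0$ is interior to $\Theta$, and $\psi_0^{(r-1)}$ is Lipschitz on a compact interval $\Im$.
- **(C3)** For $\theta\in\Theta$, the support $\Im_\zeta$ is a subinterval of $\Im$, on which $\mathbf z^{\rm T}\zeta$ has a density bounded below by a positive constant independent of $\theta$.
- **(C4)** (a) $E|\mathbf x|^4<\infty$. (b) For some $M_0$ and $c>0$, $\Pr(|\mathbf x|\le M_0\mid\mathbf z^{\rm T}\zeta)\ge c$ almost surely for each $\theta\in\Theta$.
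- **(C5)** $Ey<\infty$.
- **(C6)** (a) $E\mathbf w\mathbf w^{\rm T}$ is nonsingular. (b) For some $c>0$ and all $\theta\in\Theta$,
$$E\operatorname{Var}\{\mathbf x^{\rm T}(\beta-\beta_0)-\psi_0(\mathbf z^{\rm T}\zeta_0)\mid\mathbf z^{\rm T}\zeta\}\ge c\,(|\beta-\beta_0|^2+|\zeta-\zeta_0|^2).$$

*Remark 1* Conditions C1–C3, C4(a) and C6(a) are those of Lu and Li, or weaker, with the required spline order made explicit. They state C3 for a neighborhood of $\zeta_0$. Outside it the index may leave the range of the knots, so we take the maximization to be over directions for which C3 holds. The remaining differences are repairs, which are justified in Sect. A.8.

1. Their C5 requires $y-E(y|\mathbf w)$ to be conditionally sub-Gaussian. No ZIP variable has this property, so the printed theorem is vacuous. Our C5 holds whenever this residual has finite variance.
2. Once C5 is made satisfiable, the theorem is false if either C4(b) or C6(b) is omitted.
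3. Condition C4(b) is automatic if $\mathbf x$ is bounded or independent of $\mathbf z$. Condition C6(b) holds if $E\operatorname{Cov}(\mathbf x|\mathbf z)$ is nonsingular and the law of $\mathbf z$ dominates a positive multiple of Lebesgue measure on a closed ball where $\psi_0'(\mathbf z^{\rm T}\zeta_0)$ is continuous and nonzero.
4. For bounded $\mathbf x$, C6(b) is necessary for the quadratic lower bound on the Kullback–Leibler divergence that the original proof uses.

**Theorem 1** (Rate of convergence and uniform consistency) *Suppose* C1–C6 *hold, and let $\rho_n=n^{-\min(r\nu,(1-\nu)/2)}$. There is a constant $C$ such that, with probability tending to one, a maximizer exists and every maximizer satisfies*

$$|\hat\theta-\theta_0|+|\hat\mu-\mu_0|+\|\hat\psi-\psi_0\|_2\le C\rho_n,\qquad \|\hat\psi-\psi_0\|_\infty\le Cn^{\nu/2}\rho_n=o(1).$$

*The norms refer to Lebesgue measure on $\Im_{\hat\zeta}$. For $\nu=1/(1+2r)$, the rate is $\rho_n=n^{-r/(1+2r)}$.*

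To state the second result, let $\sigma=(\ell_a,\ell_\eta)^{\rm T}$ be the gradient of $\ell$ at the true predictors, and let $\varepsilon$ be its second entry. Let $\mathbf V$ be the matrix with columns $\partial a/\partial\theta$ and $\partial\eta/\partial\theta$ at $\tau_0$, with $g$ held fixed. The least favorable direction, efficient score and efficient information are

$$\mathbf h^*(u_0)=\frac{E(\mathbf V\sigma\varepsilon\mid u_0)}{E(\varepsilon^2\mid u_0)},\qquad \ell^*=\mathbf V\sigma-\mathbf h^*(u_0)\varepsilon,\qquad \mathbf I=E\ell^*\ell^{*\rm T}.$$

- **(C7)** $l\ge4$, $\psi_0'''$ is Lipschitz, $\mathbf h^*$ has bounded variation, and $\mathbf I$ is nonsingular. Both $\operatorname{Var}(y|\mathbf w)$ and the density of $u_0$ are bounded. The endpoints of $\Im_\zeta$ are three times continuously differentiable in $\phi$ near $\phi_0$.

**Theorem 2** (Asymptotic normality) *Suppose* C1–C7 *hold, $r\ge2$, and $1/(2r+2)<\nu<1/(2r)$. Then*

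$$n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\,\mathbf I^{-1}\sum_{i=1}^n\ell^*(y_i,\mathbf w_i)+o_p(1)\to N(\mathbf 0,\mathbf I^{-1})$$

*in distribution.*

*Remark 2* Theorem 1 contains every conclusion of Theorem 1 of Lu and Li, for a range of $\nu$ that includes theirs. Theorem 2 is a supplement and is not claimed in the full generality of their Theorem 2.

The first sentence of C7 belongs to their setting, and the last is trivial for a fixed interval. The bounded variance replaces their sub-Gaussian condition. The upper bound on the density is additional, and $r=1$ is not covered. The intercept is left out of $\theta$ because the formula for $\ell^*$ gives it the score zero, which would make $\mathbf I$ singular. Their results on testing and variance estimation are not considered here.

## A Appendix

### A.1 Notations and lemmas

Write $P$ for expectation under the true law and $\mathbb P_n$ for the sample average. Positive constants $c,C$ do not depend on $n$ or $\tau$ and may change between occurrences. We take $n$ large and abbreviate "with probability tending to one" to w.h.p. Put

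$$\delta=q^{-r}+(q/n)^{1/2}\asymp\rho_n,\qquad T(t)=\min(1,t^2),\qquad \Lambda(\tau)=\ell_n(\tau)-\ell_n(\tau_0).$$

Then $n\delta^2\ge q$, $\log n=o(q)$, and $q\delta^2\to0$.

The admissible directions $\zeta$ span $\mathbb R^d$, so C3 makes $\mathbf z$ bounded. The endpoints of $\Im_\zeta$ are therefore Lipschitz in $\zeta$, and its length is bounded below by compactness. Hence $|u_\theta-u_{\theta'}|\le C|\theta-\theta'|$. By C4(a) and C5, w.h.p. $\max_i|\mathbf w_i|\le n$ and $\sum_i y_i\le Cn$.

We use three facts about *B*-splines under C1 and C2 (de Boor 2001, Chaps. IX–XII).

- **(B1)** The $b_j$ are nonnegative and sum to one. Each is supported on at most $l$ adjacent knot intervals, and at most $l$ are nonzero on any knot interval. They have $l-2$ continuous derivatives, and $|b_j^{(k)}|\le Cq^k$ for $k<l$.
- **(B2)** For every $\gamma$, $|\gamma_j|\le C\sup\{|g_\gamma(u)|:u\in\operatorname{supp}b_j\}$.
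- **(B3)** Some spline $g^*=g_{\gamma^*}$ satisfies $\|g^*-g_0\|_\infty\le Cq^{-r}$.

Let $\Theta_n\subset\Theta$ be an $n^{-5}$-net with at most $n^C$ points, and define the lattice

$$\Gamma_n=\{\gamma\in\gamma^*+\delta\mathbb Z^q:\ \max_j|\gamma_j|\le n^3\}.$$

Let $p_\tau(y|\mathbf w)$ be the conditional probability function, and let $H_\tau^2(\mathbf w)=1-\sum_y\{p_\tau(y|\mathbf w)p_{\tau_0}(y|\mathbf w)\}^{1/2}$ be the squared Hellinger distance from the truth. Finally, set

$$m=m(y;a,\eta)=\xi\lambda,\qquad \xi=\begin{cases}1,&y>0,\\ e^{-\lambda}/(e^a+e^{-\lambda}),&y=0.\end{cases}$$

Thus $\xi$ is the posterior probability of the Poisson component.

**Lemma 1** *We have $\ell_\eta=y-m$. For all $a,a',\eta$ and $|t|\le1$,*

$$\ell(y;a',\eta+t)-\ell(y;a,\eta)\ge(y-m)t-mt^2-|a'-a|.$$

*At the true predictors, $E(y-m\mid\mathbf w)=0$ and $E\{(y-m)^2\mid\mathbf w\}\le E(y|\mathbf w)$.*

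The next three lemmas assume C1–C6.

**Lemma 2** *For every $\theta\in\Theta$ and every Borel function $g$,*

$$|\theta-\theta_0|^2+P\,T\big((g-g_0)(u_\theta)\big)\le C\,PH_\tau^2 .$$

**Lemma 3** *W.h.p., every $(\theta,\gamma)$ with $\ell_n(\theta,g_\gamma)\ge-n^2$ satisfies $\max_j|\gamma_j|\le Cn^2$.*

**Lemma 4** *For $\tau=(\theta,g_\gamma)$, let*

$$D_\tau(\mathbf w)=|\theta-\theta_0|^2+\frac1q\sum_jT(\gamma_j-\gamma_j^*)+T\big((g_\gamma-g^*)(u_\theta)\big).$$

*There is $\kappa>0$ such that, w.h.p.,*

$$\tfrac12\Lambda(\tau)+\kappa n\,\mathbb P_nD_\tau\le Cn\delta^2\quad\text{for all }(\theta,\gamma)\in\Theta_n\times\Gamma_n .$$

*Remark 3* Lemma 4, which rests on Lemma 2, says that a lattice point with high likelihood is close to the truth. Lemma 3 shows that the estimator can be rounded to the finite lattice, and Lemma 1 shows that its likelihood stays high after rounding.

### A.2 Proof of Lemma 1

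*Proof* Differentiation gives $\ell_\eta=y-m$ and $\ell_a=1-\xi-\pi\in[-1,1]$. It therefore suffices to take $a'=a$. For $y>0$, the increment equals $yt-m(e^t-1)$. For $y=0$, concavity of the logarithm shows that it is

$$\log\{1-\xi+\xi e^{-\lambda(e^t-1)}\}\ge-m(e^t-1).$$

The inequality now follows from $e^t-1\le t+t^2$.

For the moments, note that $y-m=\xi(y-\lambda)$ and $p(y)\xi=(1-\pi)e^{-\lambda}\lambda^y/y!$. Hence $y-m$ has conditional mean zero. Since $\xi^2\le\xi$, its conditional second moment is at most $(1-\pi)\lambda=E(y|\mathbf w)$. □

### A.3 Proof of Lemma 2

*Proof* The identities $\lambda=2p(2)/p(1)$ and $1-\pi=p(1)e^\lambda/\lambda$ express $(a,\eta)$ as a smooth function of $(p(1),p(2))$ on an open set. On $A=\{|\mathbf x|\le M\}$, the true pair $(p(1),p(2))$ stays in a compact subset of that set. Each probability under $\tau$ differs from its true value by at most $CH_\tau$. Treating small and large $H_\tau$ separately, we obtain

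$$T(a-a_0)+T(\eta-\eta_0)\le C_MH_\tau^2\quad\text{on }A. \tag{2}$$

Put $t=|\theta-\theta_0|$ and $f=g-g_0$. Then $\eta-\eta_0=f(u_\theta)+Y$, where

$$Y=\mathbf x^{\rm T}(\beta-\beta_0)+g_0(u_\theta)-g_0(u_0),\qquad |Y|\le C_0(1+|\mathbf x|)t. \tag{3}$$

Let $\bar f$ be $f$ truncated at $\pm C_0(1+M)t$, and put $Q=(a-a_0)^2+\{\bar f(u_\theta)+Y\}^2$. Condition C6 gives $PQ\ge ct^2$, while $Q\le C(1+|\mathbf x|)^2t^2$ off $A$. Neither constant depends on $M$. By C4(a) we can therefore fix $M\ge M_0$ so large that $P(QI_A)\ge ct^2/2$.

On $A$, the variable $Q$ is uniformly bounded and $|\bar f(u_\theta)+Y|\le|\eta-\eta_0|$. Thus (2) gives $QI_A\le CH_\tau^2$, and so $t^2\le CPH_\tau^2$.

Finally, (2) and (3) give $T(f(u_\theta))I_A\le C(H_\tau^2+t^2)$. Take expectations and use $\Pr(A|u_\theta)\ge c$. □

### A.4 Proof of Lemma 3

*Proof* Divide each knot interval into $2l$ equal cells. Let $K$ be the middle third of a cell. By C3 and C4(b), $\Pr(y>0,\ u_\theta\in K)\ge c/q$. Hence, except with probability at most $n^Ce^{-cn/q}\to0$, every such $K$ contains some $u_{\theta,i}$ with $y_i>0$, for every $\theta\in\Theta_n$. Since $\Theta_n$ is an $n^{-5}$-net, every whole cell then contains such a point for every $\theta\in\Theta$.

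Suppose $\ell_n(\theta,g_\gamma)\ge-n^2$. All summands are nonpositive, so each is at least $-n^2$. For $y\ge1$,

$$p(y)\le e^{-\lambda}\lambda^y/y!\le\min\{\lambda,(y+1)/\lambda\}\le(y+1)e^{-|\eta|},$$

because the Poisson probabilities at $y-1$ and $y+1$ are at most one. Thus $|g_\gamma(u_{\theta,i})|\le Cn^2$ whenever $y_i>0$.

Taking alternate cells gives $l$ such points in each knot interval, separated by at least $c/q$. Lagrange interpolation yields $\|g_\gamma\|_\infty\le Cn^2$, and B2 completes the proof. □

### A.5 Proof of Lemma 4

*Proof* Let $s=g_\gamma-g^*$, and let $s_K$ be the maximum of $|s|$ on a knot interval $K$. Equivalence of norms on polynomials of degree less than $l$ gives $\int_Ks^2\ge cs_K^2/q$. Since $T(s)\ge s^2/\max(1,s_K^2)$ on $K$, we have $\int_KT(s)\ge cT(s_K)/q$. By C3, B1 and B2,

$$\frac1q\sum_jT(\gamma_j-\gamma_j^*)\le C\,PT(s(u_\theta)).$$

Lemma 2 and B3 now give $PD_\tau\le C_1(PH_\tau^2+\delta^2)$.

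The functions $D_\tau$ are uniformly bounded. Choose $\kappa\le1/(3C_1)$ with $\kappa D_\tau\le1$, so that $e^{\kappa D_\tau}\le1+2\kappa D_\tau$. For one observation,

$$P\big[(p_\tau/p_{\tau_0})^{1/2}e^{\kappa D_\tau}\big]=P\big[(1-H_\tau^2)e^{\kappa D_\tau}\big]\le1-PH_\tau^2+2\kappa PD_\tau\le e^{\delta^2-\kappa PD_\tau}.$$

On $\Gamma_n$ we have $\gamma_j-\gamma_j^*=\delta k_j$, where each integer $k_j$ takes at most $n^4$ values. Because $n\delta^2\ge q$, we have $nPD_\tau\ge\sum_j\min(k_j^2,n/q)$. The resulting bound factorizes over the coordinates, and independence gives

$$E\sum_{\Theta_n\times\Gamma_n}e^{\Lambda(\tau)/2+\kappa n\mathbb P_nD_\tau}\le n^Ce^{n\delta^2}\Big(\sum_{k\in\mathbb Z}e^{-\kappa k^2}+n^4e^{-\kappa n/q}\Big)^q\le e^{C_2n\delta^2}.$$

By Markov's inequality, with probability at least $1-e^{-n\delta^2}$ the sum, and hence each of its terms, is at most $e^{(C_2+1)n\delta^2}$. □

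### A.6 Proof of Theorem 1

*Proof* All bounds below hold w.h.p., on an event that does not depend on the choice of maximizer.

*Step 1. Existence.* Apply Lemma 1 at the truth with $t_i=(g^*-g_0)(u_{0,i})$, for which $|t_i|\le C\delta$:

$$\Lambda(\theta_0,g^*)\ge\sum_i(y_i-m_i)t_i-C\delta^2\sum_im_i .$$

The first sum has mean zero and variance at most $Cn\delta^2$, and $Em=Ey<\infty$. Since $n\delta^2\to\infty$,

$$\Lambda(\theta_0,g^*)\ge-Cn\delta^2. \tag{4}$$

Jensen's inequality, applied with the probability function $2^{-y-1}$, gives $P(-\log p_{\tau_0})\le(1+Ey)\log2$. Hence $\ell_n(\tau_0)\ge-Cn$. The closed set $\{(\theta,\gamma):\ell_n(\theta,g_\gamma)\ge-n^2\}$ is therefore nonempty, and it is bounded by Lemma 3. So a maximizer exists. Every maximizer $\hat\tau$ satisfies $\max_j|\hat\gamma_j|\le Cn^2$ and, by (4), $\Lambda(\hat\tau)\ge-Cn\delta^2$.

*Step 2. Rounding.* Let $\hat m_i$ be $m_i$ evaluated at $\hat\tau$. The score equations for $\gamma$, and their sum over $j$, are

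$$\sum_i(y_i-\hat m_i)b_j(\hat u_i)=0,\qquad \sum_i\hat m_i=\sum_iy_i. \tag{5}$$

Choose $(\tilde\theta,\tilde\gamma)\in\Theta_n\times\Gamma_n$ with $|\tilde\theta-\hat\theta|\le n^{-5}$ and $\max_j|\tilde\gamma_j-\hat\gamma_j|\le\delta$. A tilde denotes evaluation at this point. Then $|\tilde a_i-\hat a_i|\le n^{-4}\le\delta^2$, and by B1,

$$\tilde\eta_i-\hat\eta_i=(\tilde g-\hat g)(\hat u_i)+e_i,\qquad \|\tilde g-\hat g\|_\infty\le\delta,\qquad |e_i|\le(n+Cqn^3)n^{-5}\le\delta^2 .$$

Apply Lemma 1 at $\hat\tau$. The term linear in $\tilde g-\hat g$ vanishes by (5), and so

$$\Lambda(\tilde\tau)-\Lambda(\hat\tau)\ge-\delta^2\sum_i(y_i+\hat m_i)-4\delta^2\sum_i\hat m_i-n\delta^2=-\delta^2\Big(n+6\sum_iy_i\Big).$$

Thus $\Lambda(\tilde\tau)\ge-Cn\delta^2$, and Lemma 4 yields

$$\mathbb P_nD_{\tilde\tau}\le C\delta^2. \tag{6}$$

*Step 3. Conclusion.* By (6), $\sum_jT(\tilde\gamma_j-\gamma_j^*)\le Cq\delta^2<1$. Hence $\|\tilde g-g^*\|_\infty\le\max_j|\tilde\gamma_j-\gamma^*_j|<1$, and no truncation in $D_{\tilde\tau}$ is active. Undoing the rounding gives

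$$|\hat\theta-\theta_0|\le C\delta,\qquad |\hat\gamma-\gamma^*|\le Cq^{1/2}\delta. \tag{7}$$

By B1, $(\hat g-g^*)^2\le\sum_j(\hat\gamma_j-\gamma_j^*)^2b_j$ and $\int b_j\le C/q$. With B3, this gives $\|\hat g-g_0\|_2\le C\delta$ and $\|\hat g-g_0\|_\infty\le Cq^{1/2}\delta$.

For the intercept, $\hat g(\hat u_i)-g_0(u_{0,i})=(\tilde g-g^*)(\tilde u_i)+O(\delta)$ uniformly in $i$. Since $\mu_0=Pg_0(u_0)$ and $n^{-1/2}=o(\delta)$, (6) gives

$$|\hat\mu-\mu_0|\le\{\mathbb P_n(\tilde g-g^*)^2(\tilde u)\}^{1/2}+C\delta+|(\mathbb P_n-P)g_0(u_0)|\le C\delta .$$

Finally, $\psi_0$ and the endpoints of $\Im_\zeta$ are Lipschitz. Hence, uniformly on $[0,1]$,

$$(\hat\psi-\psi_0)\circ L_{\hat\zeta}^{-1}=\hat g-g_0-(\hat\mu-\mu_0)+O(|\hat\theta-\theta_0|).$$

Both assertions follow. □

### A.7 Proof of Theorem 2

*Proof* We follow the usual plan of expanding the score equation in a least favorable direction, and use (7) to bound the remainders. The range of $\nu$ gives

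$$q^2=o(n^{1/2}),\qquad q\delta^2+q^{-r-1}=o(n^{-1/2}),\qquad q^3\delta^2\to0. \tag{8}$$

Put $\Delta=\hat\theta-\theta_0$, $s=\hat g-g^*$, $f_*=g^*-g_0$, and $f=s+f_*$.

*Step 1. Derivatives of $\ell$.* Since $\operatorname{Var}(y|\mathbf w)=(1-\pi_0)\lambda_0+\pi_0(1-\pi_0)\lambda_0^2$ is bounded, so are $(1-\pi_0)\lambda_0$ and $(1-\pi_0)\lambda_0^2$. Within distance one of $(a_0,\eta_0)$, the derivatives of $\ell$ of orders one to three are bounded by

$$F=C(1+y+\lambda_0I_{\{y>0\}}),\qquad\text{and}\qquad E(F^2|\mathbf w)\le C .$$

This is immediate for $y>0$. For $y=0$, we have $\ell=\log\pi+\log(1+e^{-a-\lambda})$, whose derivatives are at most $C+C(1+\lambda)^3\min(1,e^{-a-\lambda})$ in absolute value. This is bounded, because $(1-\pi)\lambda\le C$ forces either $\lambda\le2C$ or $a>0$.

*Step 2. Bounds for $f$.* On each knot interval, compare $g^*$ and $g_0$ with the Taylor polynomial of $g_0$ of degree $\max(r,4)-1$. Equivalence of polynomial norms gives $\|f_*^{(k)}\|_\infty\le Cq^{k-r}$ for $k\le3$.

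Let $\chi_j$ be the indicator of the $1/q$-neighborhood of $\operatorname{supp}b_j$, and put $S=\delta+\sum_j|\hat\gamma_j-\gamma_j^*|\chi_j(u_0)$. For $k\le3$ and $|u-u_0|\le1/q$,

$$|f^{(k)}(u)|\le Cq^kS,\qquad S\le Cq^{1/2}\delta,\qquad \mathbb P_nFS^2=O_p(\delta^2). \tag{9}$$

The last bound follows from (7) and $\max_j\mathbb P_nF\chi_j(u_0)=O_p(1/q)$. Indeed, these averages have means $O(1/q)$, and their variances sum to $O(1/n)$. Since $q\delta\to0$, (9) applies to $u=u_\theta$ for all $\theta$ between $\theta_0$ and $\hat\theta$.

Suppose $Z=Z_n(y,\mathbf w)$ satisfies $P|Z|^2=O(1)$ and $PZb_j^{(k)}(u_0)=0$ for all $j$. Then $E\sum_j|\mathbb P_nZb_j^{(k)}(u_0)|^2\le Cq^{2k}/n$. By (7) and the Cauchy–Schwarz inequality,

$$\mathbb P_nZs^{(k)}(u_0)=O_p(n^{-1/2}q^{k+1/2}\delta). \tag{10}$$

*Step 3. Approximation of $\mathbf h^*$.* Let $\omega(u)$ be $E(\varepsilon^2|u_0=u)$ times the density of $u_0$. By C3, C4(b) and C7, $c\le\omega\le C$. Let $\Pi$ be the $L_2(\omega)$ projection onto the splines, and put $\mathbf h_n=\Pi\mathbf h^*$.

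The following argument is the band-matrix bound of Demko (1977). The matrix $G=(q\int b_ib_j\omega)$ is banded. By B1, B2 and equivalence of polynomial norms, its spectrum lies in a fixed interval $[c,C]$. In the series $G^{-1}=C^{-1}\sum_{k\ge0}(\mathrm{Id}-G/C)^k$, the $k$th power has at most $2kl+1$ nonzero entries per row, each of size at most $(1-c/C)^k$. Thus the absolute row sums of $G^{-1}$ are bounded.

It follows that $\mathbf h_n$ has bounded coefficients. Also, $\Pi$ is uniformly bounded on $L_\infty$ and, being self-adjoint, on $L_1(\omega)$. For points $t_j\in\operatorname{supp}b_j$, bounded variation gives $\int|\mathbf h^*-\sum_j\mathbf h^*(t_j)b_j|\le C/q$. Therefore

$$\|\mathbf h_n^{(k)}\|_\infty\le Cq^k\quad(k\le3),\qquad \int|\mathbf h_n-\mathbf h^*|\,\omega\le C/q. \tag{11}$$

In particular, $\mathbf h_n\to\mathbf h^*$ in $L_2(\omega)$.

*Step 4. The score equation.* Let $\mathbf e=(0,1)^{\rm T}$ and $\mathbf U_n=\mathbf V-\mathbf h_n(u_0)\mathbf e^{\rm T}$. W.h.p. $\hat\theta$ is interior. Its score equation, combined with (5), gives

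$$\mathbb P_n\{\mathbf U_n\nabla\ell(y;\hat a,\hat\eta)+\mathbf R\,\ell_\eta(y;\hat a,\hat\eta)\}=0,$$

where

$$\mathbf R=\nabla_\theta\hat g(u_\theta)|_{\hat\theta}-\nabla_\theta g_0(u_\theta)|_{\theta_0}-\mathbf h_n(\hat u)+\mathbf h_n(u_0).$$

Put $\mathbf t=(\hat a-a_0,\hat\eta-\eta_0)^{\rm T}$. By (7)–(9) and (11), uniformly over the observations,

$$|\mathbf U_n|\le C|\mathbf w|,\quad |\mathbf R|\le CqS,\quad |\mathbf t|\le C(\delta|\mathbf w|+S),\quad \mathbf t=\mathbf V^{\rm T}\Delta+\mathbf ef(u_0)+o(|\Delta|).$$

Condition C4(a) gives $\max_i|\mathbf w_i|=o_p(n^{1/4})$, so $\max_i|\mathbf t_i|\le1$ w.h.p. Let $\mathbf J=-\nabla^2\ell(y;a_0,\eta_0)$, and expand the score equation in $\mathbf t$. By (8) and (9), the remainder is at most

$$C\,\mathbb P_nF(|\mathbf w||\mathbf t|^2+qS|\mathbf t|)=O_p(q\delta^2)=o_p(n^{-1/2}).$$

Hence

$$(\mathbb P_n\mathbf U_n\mathbf J\mathbf V^{\rm T})\Delta=\mathbb P_n\mathbf U_n\sigma-\mathbb P_n\mathbf U_n\mathbf J\mathbf ef(u_0)+\mathbb P_n\mathbf R\varepsilon+o_p(n^{-1/2}+|\Delta|). \tag{12}$$

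*Step 5. The terms of (12).* We have $E(\sigma|\mathbf w)=0$, $E(\mathbf J|\mathbf w)=E(\sigma\sigma^{\rm T}|\mathbf w)$, and $E(\ell^*\varepsilon|u_0)=0$. Together with $\mathbf h_n\to\mathbf h^*$, these give

$$\mathbb P_n\mathbf U_n\mathbf J\mathbf V^{\rm T}=\mathbf I+o_p(1),\qquad \mathbb P_n\mathbf U_n\sigma=\mathbb P_n\ell^*+o_p(n^{-1/2}).$$

Next let $Z=\mathbf U_n\mathbf J\mathbf e$. Then $E(Z|u_0)=(\mathbf h^*-\mathbf h_n)(u_0)E(\varepsilon^2|u_0)$, so $PZb_j(u_0)=0$ by the definition of $\Pi$. By (10), $\mathbb P_nZs(u_0)=o_p(n^{-1/2})$. By (11), $\mathbb P_nZf_*(u_0)$ has mean $O(q^{-r-1})$, and its variance is $o(1/n)$. Thus the second term on the right of (12) is $o_p(n^{-1/2})$.

For the third term, write $W_v(\theta)=\mathbb P_n\varepsilon v(u_\theta)$ for a function $v$. Then

$$\mathbb P_n\mathbf R\varepsilon=\nabla W_f(\hat\theta)+\{\nabla W_{g_0}(\hat\theta)-\nabla W_{g_0}(\theta_0)\}-\{W_{\mathbf h_n}(\hat\theta)-W_{\mathbf h_n}(\theta_0)\}.$$

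The first three derivatives of $u_\theta$ in $\theta$ are bounded near $\theta_0$. The chain rule, $E(\varepsilon|\mathbf w)=0$, and (9)–(11) give the following orders in probability.

| $v$ | $\nabla^kW_v(\theta_0)$, $k=1,2$ | Lipschitz constant of $\nabla^2W_v$ between $\theta_0$ and $\hat\theta$ |
|---|---|---|
| $f$ | $n^{-1/2}q^{k+1/2}\delta$ | $q^3\delta$ |
| $g_0$ | $n^{-1/2}$ | $1$ |
| $\mathbf h_n$ | $n^{-1/2}q^k$ | $q^3$ |

Taylor's formula and $|\Delta|\le C\delta$ therefore yield

$$\mathbb P_n\mathbf R\varepsilon=O_p(n^{-1/2}q^{3/2}\delta)+O_p(n^{-1/2}q^2+q^3\delta^2)|\Delta|=o_p(n^{-1/2}+|\Delta|).$$

Equation (12) now reads $\{\mathbf I+o_p(1)\}\Delta=\mathbb P_n\ell^*+o_p(n^{-1/2})$. The central limit theorem completes the proof. □

### A.8 Proof of the claims in Remark 1

This section is not used in the proofs above.

*Claim 1.* We have $\log E(e^{ty}|\mathbf w)\ge\log(1-\pi_0)+\lambda_0(e^t-1)$, which grows faster than any quadratic in $t$. Also, $E(y|\mathbf w)\le\operatorname{Var}(y|\mathbf w)$.

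*Claim 2.* If $\psi_0\equiv0$, the law of the data does not depend on $\zeta_0$, so no estimator is consistent at two different values of $\zeta_0$. Only C6(b) excludes this case.

For C4(b), take $d=1$ and $z$ uniform on $[1,2]$. Let $x=(z-1)^{-1/5}+U$, with $U$ independent of $z$ and uniform on $[0,1]$, and let $\beta_0=-1$. Conditions C3, C4(a), C5 and C6 hold. On the first knot interval, $\lambda_0\le C\exp(-cq^{1/5})$. Hence w.h.p. that interval contains observations and all their counts are zero. Then $\partial\ell_n/\partial\gamma_1=-\sum_im_ib_1(u_{0,i})<0$ at every parameter value, so the likelihood has no stationary point and no maximizer.

*Claim 3.* The statement about C4(b) is clear. For C6(b), define the seminorm $N(X)=\{E\operatorname{Var}(X|\mathbf z^{\rm T}\zeta)\}^{1/2}$. With $Y$ as in (3), the left side of C6(b) is $N(Y)^2$, and

$$N(Y)^2\ge E\operatorname{Var}(Y|\mathbf z)\ge c|\beta-\beta_0|^2 .$$

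For $\zeta\ne\zeta_0$, let $\mathbf v$ be the unit vector along the component of $\zeta_0$ orthogonal to $\zeta$. Then $\mathbf v^{\rm T}\zeta_0=|\zeta-\zeta_0||\zeta+\zeta_0|/2\ge c|\zeta-\zeta_0|$. Along a chord of the ball parallel to $\mathbf v$, every function of $\mathbf z^{\rm T}\zeta$ is constant. On the same chord, $\psi_0(\mathbf z^{\rm T}\zeta_0)$ is monotone with absolute slope at least $c|\zeta-\zeta_0|$.

Integrating over the chords gives $N(\psi_0(\mathbf z^{\rm T}\zeta_0))\ge c|\zeta-\zeta_0|$. Hence $N(Y)\ge c|\zeta-\zeta_0|-C|\beta-\beta_0|$, and the two lower bounds on $N(Y)$ imply C6(b).

In particular, C3–C6 can be met in every dimension. Let $\mathbf z$ be an equal mixture of the uniform laws on $[1,2]^d$ and on its main diagonal, and let the admissible $\zeta$ have positive coordinates. Take $\mathbf x$ bounded and independent of $\mathbf z$, with nonsingular covariance, and take $\psi_0$ smooth and nonconstant on $\Im_{\zeta_0}$.

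*Claim 4.* Let $\mathbf x$ be bounded, $\alpha=\alpha_0$, and $g(u)=g_0(u)-E(Y|u_\theta=u)$. Then $t=\eta-\eta_0=Y-E(Y|u_\theta)$ is bounded. By convexity, the Kullback–Leibler divergence is at most that of the Poisson components, which is

$$P\lambda_0(e^t-1-t)\le CN(Y)^2 .$$

The same bound holds in the limit along uniformly bounded smooth approximations of $g$. So a lower bound $c|\theta-\theta_0|^2$ on the divergence, valid for all smooth $g$, implies C6(b). □
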